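# Single-update predictive control of collective dynamics with an unknown interaction kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite-horizon quadratic control of $N$ first-order interacting agents is studied when the symmetric interaction kernel is unknown and the state can be measured only $K$ times. The initial state is known, and each agent has its own unconstrained control. Performance is measured by the minimax regret against the optimal cost of the nonlinear problem with known kernel. Without measurements, the regret stays bounded away from zero. For Lipschitz interaction forces, one measurement makes it vanish algebraically in $N$, even under Gaussian measurement noise of fixed size $\sigma$. For infinitely smooth forces with sufficiently large derivative bounds, the regret is $\big(N^{-1/2}+(\sigma^2/(KN))^{1/10}\big)^{1+o(1)}$ for every $K\ge1$, and it is $N^{-1/2+o(1)}$ under exact continuous observation. In this class, one exact measurement therefore gives the same exponent as full feedback, and so do $N^{o(1)}$ exact readings of the variance alone. The results concern information, not computing time.

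## 1. Introduction

Flocks, crowds and opinions are commonly modelled by large systems of agents that respond to each other in pairs [7, 15]. A substantial literature asks how such systems can be driven to consensus at least cost [3, 8]. We consider the first-order model

$$
\dot v_i=\frac1N\sum_{j=1}^N P(v_i,v_j)(v_j-v_i)+u_i,\qquad v_i(0)=v_i^0,\qquad i=1,\dots,N,\tag{1.1}
$$

with states and controls in $\mathbb R^d$, a symmetric kernel $P$, and a quadratic cost on a finite horizon.

An optimal feedback for (1.1) uses the whole kernel and a continuous record of the state. The moment-driven predictive control (MdPC) of Albi, Herty, Kalise and Segala [1], see also [2], needs much less of both. It knows $P$ only through its value at the linearization point and two bounds on its range, and it runs in open loop between occasional measurements, called updates. The simulations in [1] show that a few updates nearly reproduce the cost of a Riccati feedback. This leaves a basic question open: *how many updates are needed to approach the optimal cost of the nonlinear problem itself?*

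If $P$ is known, none are needed, because the dynamics are deterministic. We therefore take $P$ to be unknown. As in [1], the initial state is known and the controls are individual and unconstrained. Let $\mathcal R_K$ be the least worst-case excess over the optimal cost that can be achieved with $K$ updates, each carrying Gaussian noise of size $\sigma\ge0$ per coordinate. Let $\mathcal R_\infty$ be the same quantity under exact continuous observation. We prove the following.

- **One update is necessary and sufficient for vanishing regret.** For Lipschitz forces $P(x,y)(y-x)$,
$$\mathcal R_0\ge c,\qquad \mathcal R_1\le C\big((1+\sigma^2)/N\big)^{1/(52d+43)}.$$
The order $1/d$ of the exponent cannot be improved, since $\mathcal R_\infty\ge cN^{-2/(d-2)}$ for $d\ge3$.

- **For smooth forces the bounds nearly match.** Put $\varrho=\min\{1,\,N^{-1/2}+(\sigma^2/(KN))^{1/10}\}$. For forces with $s>18d$ bounded derivatives and every $K\ge1$,
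$$c\varrho\le\mathcal R_K\le C\varrho^{1-18d/s},\qquad \mathcal R_\infty\ge cN^{-1/2}.$$
These two lower bounds require the bound on the derivatives to be large enough.

- **The variance is a sufficient observable.** For $s>18d$, regret $CN^{-1/2+9d/s}$ is achieved with $CN^{3d/s}$ exact readings of the variance. Readings of the mean are of no use.

The optimal control at time zero depends on the kernel at states that the population will visit only later. The update must therefore come at a small time $\tau$. Sending a fraction $\epsilon$ of the agents to those states by then costs about $\epsilon/\tau$, so we need $\epsilon\ll\tau$. Their force is then smaller than the unknown change, of order $\tau$, in the force exerted by everyone else. The main difficulty is to separate these two effects using one snapshot.

Kernel estimation from trajectories is studied in [5, 14], minimax estimation rates in [20], and estimation from steady states in [11]. Inputs that improve the identification of linearly parametrized potentials are designed in [19]. These works do not bound the excess control cost in the run that produces the data. Learning in mean-field control has been analysed over repeated episodes or long times [4, 9, 16], and feedback through finitely many moments of a known model in [13]. Our single-run, fixed-horizon criterion is that of agnostic control [6], which concerns continuously observed linear systems. We know of no earlier regret bound for (1.1) with an unknown kernel and a bounded number of measurements.

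Several ideas are borrowed. Exploring and then committing is standard in bandit problems with few batches [17]. Packing many experiments into one measurement is familiar in inverse problems [12]. Section 3.1 uses the book-shifting example of optimal transport [10], and Section 5.2 uses the two-point testing method [18].

Section 2 sets up the problem. Section 3 constructs two experiments that recover the kernel from one measurement. Section 4 turns them into control laws, and Section 5 proves the lower bounds.

## 2. Control of a multi-agent system with unknown interactions

For $v,w\in(\mathbb R^d)^N$ write $\langle v,w\rangle=\frac1N\sum_i v_i\cdot w_i$, $\|v\|^2=\langle v,v\rangle$ and $|v|_\infty=\max_i|v_i|$. We work with the force $W(x,y)=P(x,y)(y-x)$. For an integer $s\ge1$ and $L>0$, let $\mathcal K_s(L)$ be the set of continuous forces of this form with

$$
P(x,y)=P(y,x),\qquad |\partial^\alpha W|\le L\quad\text{for }1\le|\alpha|\le s,\tag{A}
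$$

where derivatives are taken in the weak sense. Such forces satisfy $W(x,y)=-W(y,x)$ and $|W(x,y)|\le C|x-y|$. The set $\mathcal K_s(L)$ is compact under locally uniform convergence, so the minimizers over it used below exist and can be chosen measurably. Constant kernels and Cucker–Smale kernels $(1+|x-y|^2)^{-\gamma}$, $\gamma\ge0$, satisfy (A) for every $s$ with a suitable $L$.

Given $T,\nu>0$, the cost and its optimal value are

$$
J_W(u;v^0)=\int_0^T\big(\|v\|^2+\nu\|u\|^2\big)\,dt,\qquad V_W(v^0)=\min_{u\in L^2}J_W(u;v^0).
$$

The minimum exists by the direct method. Throughout, $N\ge2$ and $|v^0|_\infty\le1$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $d,s,L,T,\nu$.

### 2.1. Strategies and regret

A strategy knows $v^0$ and all parameters except $W$. It may use a random seed $\omega$.

**Control with $K$ updates.** Set $t_0=0$ and $t_{K+1}=T$. At time $t_k$, the strategy uses $\omega$ and the readings so far to choose the next update time $t_{k+1}\in[t_k,T]$, if $k<K$, and an $L^2$ control on $[t_k,t_{k+1}]$. The readings are

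$$Y_k=v(t_k)+\sigma\xi_k,\qquad k=1,\dots,K,$$

where the $\xi_k$ are independent standard Gaussian vectors in $\mathbb R^{Nd}$. The minimax regret is

$$
\mathcal R_K=\inf_{\text{strategies}}\ \sup_{W\in\mathcal K_s(L),\ |v^0|_\infty\le1}\big(\mathbb E\,J_W(u;v^0)-V_W(v^0)\big).
$$

**Closed-loop control.** We define $\mathcal R_\infty$ in the same way, allowing every rule $(W,\omega)\mapsto u^{W,\omega}$ with the following causality property.

> **(C)** If $u^{W,\omega}$ generates the same trajectory on $[0,t]$ under $W$ and $W'$, then $u^{W',\omega}=u^{W,\omega}$ on $[0,t]$.

This includes every well-posed feedback with memory. It also includes strategies with $K$ updates, once the noise is put into $\omega$. Since the zero control has bounded cost,

$$\mathcal R_\infty\le\mathcal R_{K+1}\le\mathcal R_K\le C.\tag{2.1}$$

### 2.2. A uniform bound for optimal controls

**Lemma 2.1.** *There is a constant $M_0$ such that every optimal control for $W\in\mathcal K_1(L)$ satisfies $|u(t)|_\infty\le M_0$ almost everywhere.*

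*Proof.* Comparison with the zero control gives $\int\|u\|^2\le C$, and hence $\sup_t\|v\|\le C$. Replace one component $u_i$ by $u_i'$, put $\delta=\int|u_i'-u_i|$, and let $v'$ be the new trajectory. Gronwall's lemma gives first $\sum_j|v_j'-v_j|\le C\delta$, and then $|v'_j-v_j|\le C\delta/N$ for $j\ne i$. Thus

$$\sum_{j\ne i}\int\big(|v_j'|^2-|v_j|^2\big)\le C\delta+C\delta^2/N.$$

First take $u_i'=0$. Then $\delta^2\le T\int|u_i|^2\le CN$. Also $\|v'\|\le C$, so the uncontrolled agent satisfies $|v_i'|\le C$. Optimality gives $\nu\int|u_i|^2\le C(1+\delta)$. Therefore $\int|u_i|^2\le C$ and $|v_i|\le C$.

Next take $u_i'=u_i\mathbf 1_{\{|u_i|\le M_0\}}$, so that $\delta\le C$. The state part of $NJ_W$ increases by at most $C\delta$, while the control part decreases by at least $\nu M_0\delta$. For large $M_0$ this forces $\delta=0$. ∎

Fix an integer $R$ such that all trajectories with $|v^0|_\infty\le1$, $|u|_\infty\le M_0$ and $W\in\mathcal K_1(L)$ stay in $\Omega=[-R,R]^d$. We write $|\cdot|_\Omega$ for the supremum norm on $\Omega$ or on $\Omega^2$.

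## 3. Probing experiments and kernel estimates

An *experiment* of length $\tau\le T/3$ is a family of Lipschitz nominal paths $\bar v_i:[0,\tau]\to\Omega$ with $\bar v_i(0)=v_i^0$. It is run with the open-loop control $u_i=\dot{\bar v}_i$, and its energy is $\mathcal E=\int_0^\tau\|\dot{\bar v}\|^2$. Define the force field and the drifts by

$$F(x,t)=\frac1N\sum_jW(x,v_j(t)),\qquad e_i=v_i-\bar v_i.$$

By (1.1) and Gronwall's lemma,

$$\dot e_i=F(v_i,t),\qquad e_i(0)=0,\qquad |\dot e_i|\le C.\tag{3.1}$$

We use disjoint sets of *sources*, which modify the field, and *probes*, which record it. The remaining agents form the *bulk* and receive no control. All moves described below are nominal and follow segments at constant speed. The *mass* of a set of agents is its cardinality divided by $N$.

The experiments measure two kinds of differences of a force $w$:

$$
\Gamma w(z,y)=w(z,y)-w(0,y)-w(z,0),\qquad
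\beta w(z)=\frac1N\sum_j\big(w(z,v_j^0)-w(0,v_j^0)\big).
$$

**Lemma 3.1.** *If $w$ is antisymmetric, then $|w|_\Omega\le3|\Gamma w|_\Omega+2|\beta w|_\Omega$.*

*Proof.* Use $w(z,0)=\beta w(z)-\frac1N\sum_j\Gamma w(z,v_j^0)$ and $w(z,y)=\Gamma w(z,y)+w(z,0)-w(y,0)$. ∎

### 3.1. Lipschitz forces

Place sources evenly along the segment from $0$ to $y$. Advancing each by one site has the same effect on the field as carrying the mass of one site from $0$ to $y$, but uses far less energy. The shift can therefore be completed before the bulk has moved appreciably.

**Proposition 3.2.** *Let $1/\eta$ be a sufficiently large integer, and suppose that $N\eta^{52d+43}\ge1+\sigma^2$. There are an experiment with $\tau+\mathcal E\le C\eta$ and an estimator $\hat W\in\mathcal K_1(L)$, based on one reading at time $\tau$, such that*

$$\mathbb E\,|\hat W-W|_\Omega\le C\eta\qquad\text{for all }W\in\mathcal K_1(L).$$

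*Proof.* **The experiment.** Let $Z=\Omega\cap\eta\mathbb Z^d$ and $G=|Z|\le C\eta^{-d}$. Set

$$
n=\eta^{-3d-2},\qquad t_*=\eta/n,\qquad \theta=\eta^{9d+7},\qquad \rho=\eta^{16d+14},
$$
$$
\mu=\lceil N\eta^{7d+6}\rceil/N,\qquad q=\lceil N\eta^{18d+15}\rceil .
$$

Put $\Theta=3G\theta$ and $\tau=t_*+\Theta$. Divide $[t_*,\tau]$ into slots of length $3\theta$, one for each $y\in Z$, and let $I_y$ be the middle third of slot $y$.

- For each $y\in Z$ there is a chain of sources, with $\mu N$ agents assigned to each site $ky/n$, $0\le k<n$. They move to their sites during $[0,t_*]$. They advance by $y/n$ in the first third of slot $y$ and go back in its last third.
- For each $(z,y)\in Z^2$ there is a group of $q$ probes. They move to $0$ during $[0,\rho]$. They move to $z$ during the first $\eta\theta$ of $I_y$ and return to $0$ during its last $\eta\theta$.

The sources have mass $Gn\mu\le C\eta^{3d+4}$, and the probes have mass $m=G^2q/N\le C\eta\rho$. So there are enough agents, and

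$$
\mathcal E\le C\Big(\frac{Gn\mu}{t_*}+\frac{G\mu}{n\theta}+\frac m\rho+\frac m{\eta\theta}\Big)\le C\eta .
$$

The parameters also satisfy

$$\Theta+m\le C\mu\eta,\qquad \Theta^2\le C\rho,\qquad \rho\le\eta\theta\mu.\tag{3.2}$$

**The field.** Let $F_*=F(\cdot,t_*)$. By (3.1), on $[t_*,\tau]$ we have $v_j(t)=\bar v_j(t)+e_j(t_*)+O(\Theta)$, with $|e_j(t_*)|\le Ct_*$. For $t\in I_y$, the nominal positions differ from those at $t_*$ only for probes and for chain $y$. For bounded $x$, the shift of this chain changes the field by

$$
\mu\sum_{k=0}^{n-1}\Big[W\big(x,\tfrac{k+1}ny\big)-W\big(x,\tfrac kny\big)+O(t_*)\Big].
$$

The sum telescopes, and $nt_*=\eta$. All other changes are $O(\Theta+m)$. By (3.2),

$$
F(x,t)=F_*(x)+\mu\big[W(x,y)-W(x,0)+O(\eta)\big],\qquad t\in I_y.\tag{3.3}
$$

**The probes.** At time $\rho$ all probes are within $O(\rho)$ of $0$. Until $t_*$ they solve the same Lipschitz equation $\dot x=F(x,t)$. At time $t_*$ they are therefore within $O(\rho)$ of a common point $e_*=O(t_*)$. Afterwards, $v_i=\bar v_i+e_*+O(\Theta)$.

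Put $X_*=e_*+\int_{t_*}^\tau F(e_*,t)\,dt$. For a probe in group $(z,y)$, equations (3.1)–(3.3) give

$$
\begin{aligned}
v_i(\tau)&=X_*+\int_{I_y}\big[F(\bar v_i+e_*,t)-F(e_*,t)\big]dt+O(\rho+\Theta^2)\\
&=X_*+\theta H(z)+\theta\mu\big[\Gamma W(z,y)+O(\eta)\big],
\end{aligned}\tag{3.4}
$$

where $H(z)=\theta^{-1}\int_{I_y}[F_*(\bar v_i+e_*)-F_*(e_*)]\,dt$. This quantity does not depend on $y$, and $H(0)=0$. Since $F_*=F(\cdot,0)+O(\eta)$ on bounded sets, we also have $H(z)=\beta W(z)+O(\eta)$.

**The estimator.** Let $X(z,y)$ be the mean reading of group $(z,y)$, and let $\zeta$ be the largest norm of the noise in these means. Bounding the maximum by the root of the sum of squares gives $\mathbb E\zeta\le CG\sigma/\sqrt q\le C\rho$. Since $\Gamma W(z,0)=0$, formula (3.4) shows that

$$
\hat\Gamma(z,y)=\frac{X(z,y)-X(z,0)}{\theta\mu},\qquad
\hat\beta(z)=\frac{X(z,0)-X(0,0)}{\theta}
$$

approximate $\Gamma W$ and $\beta W$ on the grid within $C\eta(1+\zeta/\rho)$.

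Choose $\hat W\in\mathcal K_1(L)$ to minimize $\max_{Z^2}|\Gamma\hat W-\hat\Gamma|+\max_Z|\beta\hat W-\hat\beta|$. The functions $\Gamma(\hat W-W)$ and $\beta(\hat W-W)$ are Lipschitz, so they are bounded by $C\eta(1+\zeta/\rho)$ on $\Omega^2$ and $\Omega$. Lemma 3.1 concludes the proof. ∎

### 3.2. Smooth forces

For smooth forces, the field of the bulk is nearly a quadratic polynomial in time. Three calibration windows remove it, which permits much lighter sources.

Let $s>18d$, and let $\tau\ge N^{-1/2}$ be below a sufficiently small constant. Set

$$
\Delta=1/\lceil\tau^{-3/s}\rceil,\qquad Z=\Omega\cap\Delta\mathbb Z^d,\qquad G=|Z|\asymp\tau^{-3d/s},\qquad q=\lceil N\tau^2\rceil .
$$

Then $G$ is large, $\Delta^s\le\tau^3$, $\Delta^{-1}\le G$ and $\tau G^6\le1$.

Divide $[0,\tau]$ into $G+2$ equal windows $I_k$. Assign to them points $y_k\in Z$ so that $y_k=0$ in the first, middle and last windows, and each nonzero point occurs once. Every move takes time $\tau'=\tau/G^2$.

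- There are $G^3q$ sources. They all move to $y_k$ at the start of $I_k$.
- For each $z\in Z$ and each $k$ there is a group of $q$ probes. They move to $0$ during $[0,\tau']$. They move to $z$ during the second interval of length $\tau'$ in $I_k$, and return to $0$ during the last $\tau'$ of $I_k$.

The source mass is $\epsilon\asymp G^3\tau^2$, and the probe mass is $m\le3\epsilon/G$. Hence there are enough agents, and

$$\mathcal E\le C(G\epsilon+m)/\tau'\le CG^6\tau\le C\tau^{1-18d/s}.\tag{3.5}$$

**Proposition 3.3.** *Run this experiment under $W,\tilde W\in\mathcal K_s(L)$. Suppose that, for every probe group, the two mean states at time $\tau$ differ by at most $\zeta$. Then*

$$|W-\tilde W|_\Omega\le C\Big(\tau+\frac{\zeta}{G^2\tau^3}\Big).$$

*Proof.* Let $\Omega^+=\Omega+[-\Delta,\Delta]^d$. By (3.1), it contains all states in both experiments. We use the standard sampling inequality

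$$
\sup_{\Omega^+}\big(|\varphi|+\Delta|\nabla\varphi|\big)\le C\Big(\max_Z|\varphi|+\Delta^s\max_{|\alpha|=s}\|\partial^\alpha\varphi\|_{L^\infty}\Big)\tag{3.6}
$$

and its analogue on $Z^2$. To verify it, subtract a local Taylor polynomial of degree $s-1$ and note that this polynomial is determined by its values on a block of $s^d$ neighbouring nodes.

Put $w=W-\tilde W$, $f=F-\tilde F$ and $D=\sup_{\Omega^+\times[0,\tau]}|f|$. Define

$$\Xi=\frac{G\zeta}\tau+\epsilon\tau+\frac{D+\epsilon|w|_\Omega}G .$$

Note that $\tau^3\le\epsilon\tau\le\Xi$. We shall show that $D+\epsilon|w|_\Omega\le C\Xi$.

**The field.** Let $v^b$ solve the uncontrolled system with sources and probes deleted, keeping the factor $1/N$. For bulk agents, Gronwall's lemma gives $|v_j-v_j^b|\le C\epsilon\tau$. The functions $t\mapsto W(z,v_j^b(t))$ have bounded third derivatives. The field of the bulk is thus a polynomial of degree at most two in $t$, up to $O(\tau^3+\epsilon\tau)$.

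Replacing the states of the other agents by their nominal states changes the field by $O(\epsilon\tau)$. The same statements hold for $\tilde W$. Absorbing $\epsilon w(z,0)$ into the polynomial, we obtain for $z\in\Omega$

$$
f(z,t)-f(0,t)=p(z,t)+\frac1N\sum_{j\text{ source}}\Gamma w(z,\bar v_j(t))+O\big(\epsilon\tau+m|w|_\Omega\big),\tag{3.7}
$$

where $p(z,\cdot)$ has degree at most two. The error term is $O(\Xi)$.

**The probes.** Since $\frac d{dt}(v_i-\tilde v_i)=f(v_i,t)+O(|v_i-\tilde v_i|)$, we have $|v-\tilde v|_\infty\le C\tau D$. By (3.6), $|\nabla_x f|\le CG(D+\tau^3)$ on $\Omega^+$. Hence

$$v_i(\tau)-\tilde v_i(\tau)=\int_0^\tau f(\bar v_i,t)\,dt+O\big(\tau^2G(D+\tau^3)\big).$$

For a probe in group $(z,k)$, the integral equals

$$\int_0^\tau f(0,t)\,dt+\int_{I_k}\big[f(z,t)-f(0,t)\big]dt+O(\tau'D).$$

Average over the group, subtract the result for group $(0,k)$, and divide by $|I_k|\asymp\tau/G$. Since $\tau G^3\le1$, the mean of $f(z,\cdot)-f(0,\cdot)$ over $I_k$ is $O(\Xi)$. The sources are nominally at $y_k$ for all but a fraction $O(1/G)$ of $I_k$. So (3.7) gives

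$$
\Big|\frac1{|I_k|}\int_{I_k}p(z,t)\,dt+\epsilon\,\Gamma w(z,y_k)\Big|\le C\Xi\qquad\text{for all }z\in Z\text{ and all }k.\tag{3.8}
$$

**Calibration.** In the three windows with $y_k=0$, the second term in (3.8) vanishes. After time is rescaled by $\tau$, these windows shrink to $0,\frac12,1$ as $G\to\infty$. For large $G$, the three means therefore control a quadratic polynomial with a uniform constant. This gives $|p|\le C\Xi$ on $Z\times[0,\tau]$.

Now (3.8) gives $\epsilon|\Gamma w|\le C\Xi$ on $Z^2$, and (3.6) gives $\epsilon|\Gamma w|_\Omega\le C\Xi$. Returning to (3.7) and applying (3.6) once more, we find

$$|f(x,t)-f(0,t)|\le C\Xi\qquad\text{on }\Omega^+\times[0,\tau].$$

By antisymmetry, $\sum_iF(v_i,t)=\sum_i\tilde F(\tilde v_i,t)=0$. Hence $|\frac1N\sum_if(v_i,t)|\le C\tau D\le C\Xi$. The last two bounds give $D\le C\Xi$.

Finally, $\beta w(z)=f(z,0)-f(0,0)$, so Lemma 3.1 yields $D+\epsilon|w|_\Omega\le C\Xi$. For large $G$, the last term of $\Xi$ is absorbed on the left. Division by $\epsilon$ gives the result. ∎

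## 4. Single-update predictive control

Either experiment can be used in the following control law.

> **Algorithm 4.1.**
> 1. Run the experiment on $[0,\tau]$.
> 2. Measure the means of the probe groups and compute the estimate $\hat W$.
> 3. Run the nominal paths backwards on $[\tau,2\tau]$.
> 4. Let $\hat u$ minimize $J_{\hat W}(\cdot\,;v^0)$. Apply $\hat u(t-2\tau)$ on $[2\tau,T]$.

**Lemma 4.2.** *If $W,\hat W\in\mathcal K_1(L)$, the cost of Algorithm 4.1 is at most $V_W(v^0)+C(\tau+\mathcal E+|\hat W-W|_\Omega)$.*

*Proof.* The cost on $[0,2\tau]$ is at most $C\tau+2\nu\mathcal E$. By (3.1), $|v(2\tau)-v^0|_\infty\le C\tau$. Since $|\hat u|_\infty\le M_0$ by Lemma 2.1, the remaining cost is at most

$$J_W(\hat u;v(2\tau))\le J_W(\hat u;v^0)+C\tau.$$

For every control bounded by $M_0$, the trajectories from $v^0$ stay in $\Omega$, and Gronwall's lemma gives $|J_W-J_{\hat W}|\le C|\hat W-W|_\Omega$. Apply this to $\hat u$ and to an optimal control for $W$, and use the optimality of $\hat u$ for $\hat W$. ∎

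**Theorem 4.3 (Upper bounds).** *Let $L>0$ and $\sigma\ge0$.*

*(i) On $\mathcal K_1(L)$,*
$$\mathcal R_1\le C\Big(\frac{1+\sigma^2}N\Big)^{1/(52d+43)}.$$

*(ii) On $\mathcal K_s(L)$ with $s>18d$, for every integer $K\ge1$,*
$$\mathcal R_K\le C\varrho^{1-18d/s},\qquad \varrho=\min\Big\{1,\ N^{-1/2}+\Big(\frac{\sigma^2}{KN}\Big)^{1/10}\Big\}.$$

*Proof.* By (2.1), we may assume that $(1+\sigma^2)/N$, respectively $\varrho$, is small.

For (i), use Proposition 3.2 with $1/\eta=\lfloor(N/(1+\sigma^2))^{1/(52d+43)}\rfloor$, followed by Lemma 4.2.

For (ii), run the experiment of Section 3.2 with $\tau=\varrho$. Take all $K$ readings at time $\tau$ and average them. Choose $\hat W\in\mathcal K_s(L)$ to minimize the largest discrepancy between predicted and measured group means. Proposition 3.3 applies with $\zeta$ equal to twice the largest noise in these means. Since $\sigma/\sqrt{KN}\le\tau^5$,

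$$\mathbb E\zeta\le\frac{CG\sigma}{\sqrt{Kq}}\le CG\tau^4 .$$

Hence $\mathbb E|\hat W-W|_\Omega\le C\tau$. Lemma 4.2 and (3.5) conclude the proof. ∎

The update can also be replaced by readings of one macroscopic quantity. Let $m_1=\frac1N\sum_iv_i$ be the mean, so that the variance is $\|v\|^2-|m_1|^2$.

**Corollary 4.4 (Control from the variance).** *On $\mathcal K_s(L)$ with $s>18d$, there is a strategy that observes only the exact variance, at no more than $CN^{3d/s}$ times, and has regret at most $CN^{-1/2+9d/s}$.*

*Proof.* By antisymmetry, $\dot m_1=\frac1N\sum_iu_i$. The mean is therefore known, and each reading gives $\|v\|^2$.

For large $N$, run the experiment of Section 3.2 with $\tau=N^{-1/2}$. We need the $n_0=dG(G+2)\le CN^{3d/s}$ coordinates of the group means. Append $n_0+1$ intervals of length $\delta$ and read the variance at their endpoints. On the first interval use zero control. On each of the others, give one group a control equal to one coordinate unit vector, and give all other agents zero control.

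The state changes by $O(n_0\delta)$ during this period. On the first interval, the difference quotient of $\|v\|^2$ is $Q+O(n_0\delta)$, where $Q=\frac2N\sum_i v_i(\tau)\cdot F(v_i(\tau),\tau)$. On each of the others it is $Q+2qX/N+O(n_0\delta)$, where $X$ is the required coordinate.

For small $\delta$, this determines all group means within $\tau^4$, while the added time, displacement and cost are at most $\tau$. The proof of Theorem 4.3(ii) now applies. ∎

## 5. Lower bounds on the performance

Fix a unit vector $\mathbf e$ and split the agents into sets $I_\pm$ of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$. Take $v_i^0=\pm\mathbf e$ for $i\in I_\pm$, and put $\pi_N=|I_+||I_-|/N^2\ge2/9$. For $W=0$, denote the optimal value by $V_0$. The optimal path is

$$v_i^*(t)=\pm\phi(t)\mathbf e,\qquad \phi(t)=\frac{\cosh((T-t)/\sqrt\nu)}{\cosh(T/\sqrt\nu)}.$$

With $a=\phi(T)\in(0,1)$, we have $\phi(t)-a\ge c(T-t)^2$ and $|\dot\phi(t)|\le C(T-t)$.

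Every $H^1$ path $v$ from $v^0$ is generated by a unique control, so we may regard the cost as a function of the path. Put

$$h=v-v^*,\qquad E_i=\int_0^T\big(|h_i|^2+\nu|\dot h_i|^2\big)dt,\qquad E=E(h)=\frac1N\sum_iE_i,$$

and let $\mathbf F_i(v)=\frac1N\sum_jW(v_i,v_j)$. Since $\nu\ddot\phi=\phi$, $\dot\phi(T)=0$ and $h(0)=0$, expanding the squares gives

$$
J_W=V_0+E-2\nu\int_0^T\langle\dot v,\mathbf F(v)\rangle\,dt+\nu\int_0^T\|\mathbf F(v)\|^2dt.\tag{5.1}
$$

If $v_i=v_\pm$ for $i\in I_\pm$, then

$$\langle\dot v,\mathbf F(v)\rangle=-\pi_NP(v_+,v_-)\,(v_+-v_-)\cdot(\dot v_+-\dot v_-).\tag{5.2}$$

### 5.1. Control without updates

**Proposition 5.1.** *For all $s\ge1$ and $L>0$, we have $\mathcal R_0\ge c$. The same bound holds for strategies that observe only the mean.*

*Proof.* Take $P\equiv p$ with $p\in\{0,L\}$. The optimal control is

$$u_i^p=g_0(t)\,m_1(0)+g_p(t)\big(v_i^0-m_1(0)\big),$$

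where $g_p$ is the optimal control of the scalar problem $\dot x=-px+g$, $x(0)=1$. We have $g_p(0)=-k_p(0)/\nu$, where $-\dot k_p=1-2pk_p-k_p^2/\nu$ and $k_p(T)=0$. By comparison, $k_L(0)<k_0(0)$, so the continuous functions $g_0$ and $g_L$ differ.

Both costs are quadratic in $u$, and the regret of $u$ is at least $\nu\int\|u-u^p\|^2$. The two regrets therefore sum to at least $2\nu\pi_N\int|g_0-g_L|^2\ge c$. Observing the mean changes nothing, since its evolution does not depend on $P$. ∎

### 5.2. Control with updates

We construct two close kernels on opposite sides of a jump in the optimal path. A good controller must choose between the two paths before it can afford to distinguish the kernels.

For a small $\ell\in(0,a/4)$, let $U=\{|x|<a-\ell\}$. Choose a smooth function $0\le\psi\le1$, supported in $U\setminus\{0\}$ and equal to $1$ on $\{a-3\ell\le|x|\le a-2\ell\}$. For the kernel $P_\lambda(x,y)=\lambda\psi(x)\psi(y)$, write $\mathbf F=\lambda\Phi$, and denote the cost and the value by $J_\lambda$ and $V_\lambda$.

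**Lemma 5.2.** *There are $\ell,c_0,c_1,\tau_0>0$, depending only on $T$ and $\nu$, with the following property. For every $N\ge2$ and $0<\tau\le\tau_0$, there are $\lambda_\pm\in(0,1]$ with $\lambda_+-\lambda_-=2\tau$ such that, for every path:*

*(i) if $\max_{[0,\tau]}\|h\|\ge c_1\tau$, then $J_{\lambda_-}-V_{\lambda_-}\ge c_0\tau$;*

*(ii) if $\max_{[0,\tau]}\|h\|\le2c_1\tau$, then $J_{\lambda_+}-V_{\lambda_+}\ge c_0\tau$.*

*Proof.* Constants in Steps 1–3 do not depend on $\ell$. By (5.1),

$$J_\lambda-V_0=E-\lambda A+\lambda^2B,\qquad A=2\nu\int\langle\dot v,\Phi\rangle,\qquad B=\nu\int\|\Phi\|^2 .$$

**Step 1: the interaction terms.** Call an agent *active* if it enters $U$, and let $\alpha$ be the mass of the active agents. If $v_i(t)\in U$, then

$$\ell+c(T-t)^2\le|h_i(t)|\le CE_i^{1/2}.\tag{5.3}$$

An active agent therefore has $E_i\ge c\ell^2$, and it is in $U$ only when $T-t\le CE_i^{1/4}$. Using $|\dot\phi|\le C(T-t)$, we get

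$$\int\mathbf 1_U(v_i)\,|\dot v_i|\,dt\le CE_i^{1/2}.\tag{5.4}$$

Since $|\Phi_i|\le2\alpha\mathbf 1_U(v_i)$, the Cauchy–Schwarz and Jensen inequalities give

$$\alpha\le\min\{1,CE/\ell^2\},\qquad |A|\le C\alpha^{3/2}E^{1/2},\qquad B\le CE^{1/4}.\tag{5.5}$$

**Step 2: the critical strength.** The path $v_\pm=\pm(\phi(t)-3\ell t/T)\mathbf e$ has $E\le C\ell^2$. By (5.2), it also has

$$A=8\nu\pi_N\int_{a-3\ell}^1\psi(r\mathbf e)^2\,r\,dr\ge c\ell .$$

At $\lambda=\kappa\ell$, its cost satisfies $J_\lambda-V_0\le\ell^2(C-c\kappa+C\kappa^2\ell^{1/2})$. Fix $\kappa$ so large that this is negative for all small $\ell$.

From now on let $0<\lambda\le2\kappa\ell\le1$. By (5.5), $\lambda|A|\le CE\min\{E/\ell^2,\ \ell/E^{1/2}\}$. Hence there are constants $0<\underline e<\overline e$ such that

$$J_\lambda-V_0\ge E/2\qquad\text{outside }\mathcal S=\{v:\ \underline e\,\ell^2\le E\le\overline e\,\ell^2\}.\tag{5.6}$$

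On $\mathcal S$ we have $\lambda^2B\le C\ell^{5/2}\le E/2$ for small $\ell$. Therefore

$$\partial_\lambda\frac{J_\lambda-V_0}\lambda=B-\frac E{\lambda^2}\le-c\qquad\text{on }\mathcal S.$$

The function $g(\lambda)=\inf_{\mathcal S}(J_\lambda-V_0)/\lambda$ is thus locally Lipschitz, with slope at most $-c$. By (5.5), it is positive for $\lambda\le c\ell$. It is negative at $\kappa\ell$, because the path above lies in $\mathcal S$ by (5.6). So $g$ has a unique zero $\lambda_*\in[c\ell,\kappa\ell]$.

**Step 3: improving a path.** Call agent $i$ *costly* if $E_i>M\ell^2$, and put $E_c=\frac1N\sum_{i\text{ costly}}E_i$. Obtain $h'$ from $h$ by setting $h_i'=0$ for the costly agents, which then avoid $U$.

In the double sum defining $A$, this removes the terms with a costly index. By (5.4), the term $(i,j)$ is bounded by $CN^{-2}\max\{E_i,E_j\}^{1/2}$. Thus $A$ changes by at most $CE_c/(\sqrt M\ell)$. The increase in $B$ is at most a constant times the costly mass, hence at most $CE_c/(M\ell^2)$. Fix $M$ so large that

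$$J_\lambda(v^*+h')\le J_\lambda(v)-E_c/2.$$

Choose $T_1\in(0,T)$ with $M(T-T_1)\le\nu/4$. By (5.3), for small $\ell$, no agent with $E_i\le M\ell^2$ enters $U$ during $[0,T_1]$. Define $h''=h'$ on $[T_1,T]$ and

$$h''(t)=\frac{\sinh(t/\sqrt\nu)}{\sinh(T_1/\sqrt\nu)}\,h'(T_1)\qquad\text{on }[0,T_1].$$

Integration by parts gives $E_i(h')=E_i(h'')+E_i(h'-h'')$. In particular, neither path meets $U$ before $T_1$, so this replacement leaves $A$ and $B$ unchanged. For $v''=v^*+h''$ we conclude that

$$J_\lambda(v'')\le J_\lambda(v)-\tfrac12E(h-h'').\tag{5.7}$$

Suppose that $J_\lambda(v)<V_0$. Then $v''$ lies in $\mathcal S$ and satisfies $E<\lambda A$. By (5.5), its active mass is at least $c$. Each of its active agents has $|h_i''(t)|\ge\ell$ at some $t>T_1$, while

$$|h_i''(t)-h_i''(T_1)|\le\big((T-T_1)M\ell^2/\nu\big)^{1/2}\le\ell/2.$$

Hence $\|h''(T_1)\|\ge c\ell$, and so

$$J_\lambda(v)<V_0\quad\Longrightarrow\quad\|h''(t)\|\ge c\ell t\quad\text{for }0\le t\le T_1.\tag{5.8}$$

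**Step 4: conclusion.** Fix $\ell$ small enough for Steps 1–3, and write the constant $c\ell$ in (5.8) as $3c_1$. Put $\lambda_\pm=\lambda_*\pm\tau$. Choose $\tau_0\le T_1$ so small that $\lambda_\pm\in[\lambda_*/2,\,2\kappa\ell]$ for every $N$. Then $g(\lambda_-)\ge c\tau$ and $g(\lambda_+)\le-c\tau$. Since $J_\lambda(v^*)=V_0$, we obtain from (5.6)

$$V_{\lambda_-}=V_0,\qquad J_{\lambda_-}-V_0\ge\min\{c\tau,E/2\},\qquad V_{\lambda_+}\le V_0-c\tau .$$

Assertion (i) follows because $E\ge\nu\|h(t)\|^2/t$.

For (ii), suppose that $J_{\lambda_+}(v)-V_{\lambda_+}<c_0\tau$. If $c_0$ is small, then $J_{\lambda_+}(v)<V_0$, so $\|h''(\tau)\|\ge3c_1\tau$. By (5.7),

$$\|h(\tau)-h''(\tau)\|^2\le\tau E(h-h'')/\nu\le2c_0\tau^2/\nu .$$

Taking also $2c_0<\nu c_1^2$ gives $\|h(\tau)\|>2c_1\tau$. This is the contrapositive of (ii). ∎

With $\ell$ and $\psi$ now fixed, the forces of all $P_\lambda$, $0<\lambda\le1$, belong to $\mathcal K_s(L)$ whenever $L\ge L_0(s)$. The threshold $L_0(s)$ depends only on $s,d,T,\nu$.

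**Theorem 5.3 (Lower bounds).** *Let $s\ge1$ and $L\ge L_0(s)$. On $\mathcal K_s(L)$, for every integer $K\ge1$ and every $\sigma\ge0$,*

$$\mathcal R_\infty\ge cN^{-1/2},\qquad \mathcal R_K\ge c\varrho .$$

*Proof.* For a given control, let $v^\pm=v^*+h^\pm$ be the paths it generates under $P_{\lambda_\pm}$. Let $S$ be the first time at which $\|h^-\|=c_1\tau$, capped at $\tau$. Define $\mathcal A=\{\max_{[0,\tau]}\|h^-\|\ge c_1\tau\}$.

An agent in $U$ has $|h_i|\ge\ell$. Up to time $S$, the mass of $v^-$ in $U$ is therefore at most

$$c_1^2\tau^2/\ell^2.\tag{5.9}$$

**Closed-loop control.** Take $\tau=cN^{-1/2}\le\tau_0$, with $c$ so small that (5.9) is less than $1/N$. Fix $\omega$ and consider the control used under $P_{\lambda_-}$. If $\mathcal A$ holds, its regret is at least $c_0\tau$ by Lemma 5.2(i).

Otherwise, no agent enters $U$ during $[0,\tau]$, so $v^+=v^-$ there. By (C), the same control is used under $P_{\lambda_+}$ on this interval, and Lemma 5.2(ii) applies. For every $\omega$, the two regrets thus sum to at least $c_0\tau$. This proves the first bound.

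**Noisy updates.** Let $\sigma>0$. By (5.9), $\|\Phi(v^-)\|\le C\tau^3$ on $[0,S]$. Moreover,

$$\tfrac d{dt}(v^+-v^-)=\lambda_+\big(\Phi(v^+)-\Phi(v^-)\big)+2\tau\,\Phi(v^-).$$

The map $\Phi$ is Lipschitz for $\|\cdot\|$, uniformly in $N$. Hence

$$\|v^+-v^-\|\le C\tau^5\qquad\text{on }[0,S].\tag{5.10}$$

Put $Y_k'=Y_k$ if $t_k\le S$, and $Y_k'=0$ otherwise. Whether $t_k\le S$ is determined by $\omega,Y_1',\dots,Y_{k-1}'$. The data $(\omega,Y_1',\dots,Y_K')$ determine the control up to $S$, and hence the event $\mathcal A$.

Let $\mathbb P_\pm$ be the laws of these data under the two kernels. Conditionally on the past, each retained reading is Gaussian, and its two possible means are at Euclidean distance at most $C\sqrt N\tau^5$. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_-\,\|\,\mathbb P_+)\le CKN\tau^{10}/\sigma^2.$$

Take $\tau=c\min\{1,(\sigma^2/(KN))^{1/10}\}$ with $c$ small. Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ then gives

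$$\mathbb P_-(\mathcal A)+\mathbb P_+(\mathcal A^c)\ge\tfrac12.$$

On $\mathcal A$, Lemma 5.2(i) applies to $v^-$. On $\mathcal A^c$, (5.10) gives $\max_{[0,\tau]}\|h^+\|\le2c_1\tau$, so Lemma 5.2(ii) applies to $v^+$. Thus $\mathcal R_K\ge c_0\tau/4$. Combining this with $\mathcal R_K\ge\mathcal R_\infty$ proves the second bound. ∎

The kernels in this proof do not depend on $s$. Letting $s$ grow in Theorem 4.3 therefore identifies the exponents.

**Corollary 5.4 (Sharp exponents).** *On the class $\bigcap_{s\ge1}\mathcal K_s(L_s)$, with $L_s\ge L_0(s)$ for all $s$,*

$$\mathcal R_K=\varrho^{1+o(1)}\quad\text{as }\varrho\to0,\qquad \mathcal R_\infty=N^{-1/2+o(1)}\quad\text{as }N\to\infty .$$

*The first relation is uniform in $N\ge2$, $K\ge1$ and $\sigma\ge0$. By Corollary 4.4, regret $N^{-1/2+o(1)}$ is also attained with $N^{o(1)}$ exact readings of the variance.*

**Remark 5.5 (Bounded controls and MdPC).** Suppose that a strategy satisfies $|u|_\infty\le\bar u$, with $\bar u\ge1$. No agent then reaches $U$ before time $(1-a)/\bar u$, and the closed-loop argument gives worst-case regret at least $c/\bar u$. For $L\ge L_0(s)$, vanishing regret therefore requires large controls on some agents.

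Both kernels $P_{\lambda_\pm}$ vanish near the consensus point and take values in $[0,1]$. The lower bounds thus persist when the controller is given these data, which are the ones MdPC uses. With them, the laws of [1] are bounded independently of $N$ and of the update tolerances. Their worst-case regret on this class stays bounded away from zero, however often they are updated.

### 5.3. Lipschitz forces in high dimension

**Proposition 5.6.** *Let $d\ge3$ and $L>0$. On $\mathcal K_1(L)$, we have $\mathcal R_\infty\ge cN^{-2/(d-2)}$.*

*Proof.* Let $\gamma\subset\mathbb R^{2d}$ be the segment $\{(\phi(t)\mathbf e,-\phi(t)\mathbf e):T/3\le t\le2T/3\}$. For small $r>0$, draw $b=(b_+,b_-)$ uniformly from the ball of radius $c_2\sqrt r$ in $\mathbb R^{2d}$. Define

$$Q_b(x,y)=c_3\big(r-\operatorname{dist}((x,y),\gamma+b)\big)_+,\qquad P_b(x,y)=Q_b(x,y)+Q_b(y,x).$$

Fix $c_3$ so small that the corresponding forces belong to $\mathcal K_1(L)$.

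Consider the path $v_\pm=\pm\phi\,\mathbf e+\min\{3t/T,1\}\,b_\pm$. We have $0\le P_b\le2c_3r$ everywhere, and $P_b(v_+,v_-)\ge c_3r$ on $[T/3,2T/3]$. By (5.1) and (5.2), its cost is at most

$$V_0+Cc_2^2r-cr+Cr^{3/2}.$$

Fix $c_2$ small. For all small $r$, the optimal value under $P_b$ is then at most $V_0-cr$.

Now run any closed-loop strategy under $W=0$. We may assume that its regret is at most $1$. With probability at least $\frac12$, its cost is then at most $2(V_0+1)$. On this event, the curves $t\mapsto(v_i(t),v_j(t))$ have total length at most $CN^2$, so they are covered by $CN^2/r$ balls of radius $r$. The segment $\gamma$ is covered by $C/r$ such balls.

The set of $b$ for which one of these curves comes within $r$ of $\gamma+b$ therefore has probability at most

$$CN^2r^{-2}\,\frac{r^{2d}}{r^d}=CN^2r^{d-2}.$$

This is at most $\frac12$ for $r=cN^{-2/(d-2)}$. For every other $b$, the kernel $P_b$ vanishes along the trajectory. By (C), the strategy follows the same trajectory under $P_b$ and pays at least $V_0$. Regret is nonnegative in all cases, so averaging over $b$ and $\omega$ gives regret at least $cr$. ∎

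**Concluding remarks.** For the first-order model with a known initial state and unconstrained individual controls, one update is necessary and sufficient to approach the nonlinear optimum uniformly over Lipschitz forces. For the smooth classes of Corollary 5.4, further updates improve the exponent only by averaging measurement noise.

The exact exponent at finite smoothness remains undetermined. The kernels in Section 5.2 are not translation invariant, so radial classes may admit faster rates. Algorithm 4.1 requires a model fit and a generally nonconvex open-loop optimization, and we claim no bound on their computational cost. Second-order models, noise in the dynamics and infinite horizons are not treated.
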